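# Incentive-Aware Synthetic Control: The Exact Cost of Unit Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control methods require *overlap*: the unit of interest must be a linear combination of the donor units. Ngo et al. (2026) showed that when units choose their own interventions, a platform can create overlap through incentive-compatible recommendations. Their algorithm uses about $L\cdot B$ units, where $L$ measures how hard units are to persuade and $B$ is the number of randomly chosen donors needed. They left lower bounds open. We show that the costs of persuasion and of sampling add rather than multiply. For noiseless panels with two interventions, we determine the minimax probability of achieving overlap exactly, for every number of units, and we attain it with a single tuning-free algorithm. For a population of rank $r$ and rarity $\kappa$, the worst-case number of units at confidence $1-\delta$ falls from order $\kappa L\log(r/\delta)$ to the optimal $\Theta(\kappa(L+\log(r/\delta)))$. We extend the additive bound to noisy panels without changing any unit's incentives. It holds up to constants for well-conditioned populations at constant signal-to-noise ratio, and with the sharp constant for every population as the panel grows long.

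## 1 Introduction

Synthetic control methods (SCMs) estimate how a treated unit would have behaved without treatment (Abadie et al., 2010). They express the unit's pre-intervention outcomes in terms of *donor* units that stayed under control, then apply the same weights after the intervention. Their guarantees rest on a condition of the following kind.

**Unit Overlap Assumption.** *For unit $i$ and intervention $d$, there are weights $\omega_j$ on the units that took $d$ such that $\mathbb E[y^{(d)}_{i,t}]=\sum_j\omega_j\,\mathbb E[y^{(d)}_{j,t}]$ at every time $t$.*

Self-selection can break this condition. If all frequent shoppers join a retailer's loyalty program, then no donor resembles them. Ngo, Harris, Agarwal, Syrgkanis and Wu (2026) proposed a remedy, which we call the *batch algorithm*. The platform, or *principal*, observes $N_0$ units and then serves $B$ batches of $L$ units. One random unit in each batch is told to stay under control, and the others receive advice based on the data. Their main theorem (Theorem 4.1) says that units comply if $N_0$ and $L$ are large enough, and that overlap follows with high probability if $B$ is large enough.

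The batch algorithm chooses donors without looking at them, so it may spend an entire batch on a redundant one. Choosing only informative donors seems incompatible with incentives, because an unusual unit would suspect that it was being used for exploration. In this work we show that the principal can avoid most of the redundancy while every unit keeps the same chance of being explored. It suffices to correlate the choices across units.

**Overview of paper.** Let $r$ be the dimension spanned by the units that prefer the treatment. Let $\kappa\ge r$ be their *rarity* (Definition 2.3), and let $L_*$ be the batch size of Ngo et al. in the absence of estimation error.

Section 3 proves lower bounds. In every population with an intercept, any incentive-compatible policy can be forced to use $(1-\delta)\kappa L_*$ units. For a worst-case population we bound the probability of overlap after $n$ units by an explicit quantity $\Psi_n$. On that population the batch algorithm needs $\Omega(\kappa L_*\log(r/\delta))$ units.

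Section 4 contains the main result. For noiseless panels, one algorithm achieves overlap with probability at least $\Psi_n$, for every population and every $n$. It is therefore exactly minimax optimal, and
$$n\ \ge\ \kappa\Big(\sqrt{L_*+1}+\sqrt{2\log(r/\delta)}\Big)^2$$
units suffice. For two interventions, this answers the sample-complexity question in the conclusion of Ngo et al.

Section 5 treats noise. We give two replacements for the random choice of explore units, each incentive-compatible whenever the batch algorithm is. One gives an additive bound at a fixed panel length and also controls the size of the weights $\omega$. The other recovers the sharp constant in long panels.

### 1.1 Related work

**Synthetic control methods.** We use the model of Ngo et al. (2026), which builds on the latent factor analyses of Agarwal et al. (2020, 2023). To our knowledge, theirs is the best previous guarantee for incentivized overlap.

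**Incentivized exploration.** The subject goes back to Kremer et al. (2014), and hiding exploration among exploitation is due to Mansour et al. (2020). Sellke and Slivkins (2023), Sellke (2023), and Schiffer and Sellke (2025) study sample complexity under a known common prior. For suitable priors the exploration probability can then grow exponentially. Theorem 3.1 shows that the aggregate information assumed by Ngo et al. does not allow this. Its first step, bounding the exploration probability by a ratio of gains to losses, is standard (Sellke and Slivkins, 2023; Li and Slivkins, 2022). Kalvit et al. (2024) obtain diverse contexts by near-uniform exploration. Ramalingam et al. (2026) handle unknown priors when agents are unsure of their arrival times. Our units know their arrival times.

**Packing bases.** Rarity is the reciprocal of the ratio in the base packing theorem of Edmonds (1965). Karger (1998) analyzed random samples of a matroid by greedily filling nested independent sets, and obtained coupon-collector tail bounds. We use the same greedy procedure. To obtain an exact value, we compare its whole distribution with the "double Dixie cup" problem of Newman and Shepp (1960), through a coupling in the style of Azar et al. (1999). Chandrasekaran et al. (2025) study online base packing under adversarial arrivals.

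**Spectral sampling.** Algorithm 2 is built on a one-sided, unweighted variant of the online barrier sampler of Cohen et al. (2016), which descends from Batson et al. (2012) and Lee and Sun (2015). Controlling selection probabilities through the expected inverse of the barrier matrix is their idea. Our bound on the law of the sample is related to volume sampling (Dereziński and Warmuth, 2018).

## 2 Preliminaries

**Notation.** We write $a_+=\max\{a,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the positive semidefinite order. Logarithms are natural.

### 2.1 The panel data setting

Units arrive one at a time. The principal sees the $T_0$ pre-intervention outcomes $y_i\in\mathbb R^{T_0}$ of unit $i$ and may recommend an intervention $\hat d_i\in\{0,1\}$, where $0$ is control. The unit chooses $d_i$, and the principal sees its outcomes under $d_i$ at times $T_0<t\le T$.

**Assumption 2.1 (Latent Factor Model and Linear Span Inclusion).** *Outcomes are $y^{(d)}_{i,t}=\langle u^{(d)}_t,v_i\rangle+\varepsilon^{(d)}_{i,t}$, with $|\langle u^{(d)}_t,v_i\rangle|\le1$. Each $u^{(d)}_t$ with $t>T_0$ lies in the span of $u^{(0)}_1,\dots,u^{(0)}_{T_0}$. The noise terms are independent of each other and of everything else, and satisfy $\mathbb E e^{s\varepsilon}\le e^{s^2\sigma^2/2}$ for all real $s$.*

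Write $y_i=x_i+\varepsilon_i$, where $x_i\in[-1,1]^{T_0}$ is the expected pre-intervention trajectory. Span inclusion makes every expected post-intervention outcome a linear function of $x_i$. Conversely, any linear functions that respect the bound of $1$ arise from such a model. Let $m_i^{(d)}$ be the average expected post-intervention outcome of unit $i$ under $d$. This is the unit's utility. Its *type* $\tau_i$ is the intervention it prefers a priori, and the principal does not observe it.

**Assumption 2.2 (Population).** *The pairs $(\tau_i,v_i)$ are i.i.d., and $x_i\ne0$. Let $V_\tau$ be the smallest subspace that almost surely contains the trajectories of type $\tau$. Then $V_0\cap V_1=\{0\}$ and $r:=\dim V_1\ge1$.*

Thus type 0 donors are of no use to type 1 units. The Unit Overlap Assumption holds for all type 1 units under $d$ exactly when the trajectories of the type 1 units that took $d$ span $V_1$. Let $\mathcal O_n$ be the event that this holds for both interventions after $n$ units.

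**Definition 2.3 (Rarity).** *For a subspace $W\subseteq V_1$, let $\pi(W)=\Pr[\tau_i=1,\ x_i\notin W]$. The rarity of the population is*
$$\kappa=\sup_{W\subsetneq V_1}\frac{r-\dim W}{\pi(W)}.$$

Taking $W=\{0\}$ shows that $\kappa\ge r$. The following population turns out to be the hardest one with given $r$ and $\kappa$.

**Example 2.4 (Coupon population).** Let $T_0>r$, and let $b_j[t]=\cos(\pi j(t-\frac12)/T_0)$ for $0\le j\le r$. These vectors are orthogonal, and $\|b_j\|^2=T_0/2$ for $j\ge1$. For each $j\ge1$, a unit has type 1 and trajectory $b_j$ with probability $1/\kappa$. Otherwise it has type 0 and trajectory $b_0$. A subspace of codimension $a$ in $V_1$ misses at least $a$ of $b_1,\dots,b_r$, so the rarity is $\kappa$. We write $N_j$ for the number of copies of $b_j$ among $n$ units ($1\le j\le r$), and $N_{\min}$ for the smallest of these counts.

### 2.2 Recommendations and beliefs

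The principal commits to a policy. Unit $i$ knows the policy and its own index, and holds a private *belief* $\mathcal P_i$ over all types, factors and noise terms. A belief must respect Assumption 2.1 and the condition that the two types span subspaces meeting only at $0$. It need not be correct or treat units as i.i.d. Put $\mu_i^{(d)}=\mathbb E_{\mathcal P_i}[m_i^{(d)}]$. The principal knows four numbers: $\underline\mu$, $\Delta>0$, and $C,\zeta\in(0,1)$.

**Definition 2.5 (Admissible Belief).** *The belief of a type 1 unit is admissible if:*

1. *$\mu_i^{(0)}\ge\underline\mu$ and $0\le\mu_i^{(1)}-\mu_i^{(0)}\le\Delta$;*
2. *$\mathcal P_i[m_i^{(1)}\le\underline\mu-C]\ge\zeta$;*
3. *$m_i^{(1)}$ is independent of the pre-intervention data $(\tau_j,x_j,y_j)_j$, and $m_i^{(0)}$ is independent of these data jointly with all expected and realized outcomes under treatment.*

*For a type 0 unit we require only part 3 and $\mu_i^{(0)}\ge\mu_i^{(1)}$.*

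Parts 1 and 2 are the prior-mean bounds and the "fighting chance" condition of Ngo et al. We state the latter relative to the known bound $\underline\mu$, which is the quantity their algorithm uses. Their proof uses the independence of $m_i^{(0)}$ implicitly. The independence of $m_i^{(1)}$ is an additional condition. It holds if a unit knows its own factor and regards future time factors as independent of the past. Lemma 5.2(a) transfers their incentive guarantee to our noisy algorithms without it.

**Definition 2.6 (Bayesian Incentive-Compatibility).** *A policy is BIC for unit $i$ if, when earlier units comply,*
$$\mathbb E_{\mathcal P_i}\big[(m_i^{(d)}-m_i^{(1-d)})\mathbf 1\{\hat d_i=d\}\big]\ge0\qquad(d=0,1),$$
*and the unit still weakly prefers $\tau_i$ when it receives no recommendation. A policy is BIC if this holds for every unit and every admissible belief.*

Units follow BIC recommendations, and take $\tau_i$ when given none. Finally, define
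$$L_*=1+\frac{\Delta}{C\zeta},\qquad \Psi_n=\mathbb E\min\Big\{1,\frac{(N_{\min}-1)_+}{L_*}\Big\}.$$
The quantity $\Psi_n$ depends only on $n$, $r$, $\kappa$ and $L_*$.

## 3 The cost of overlap

Let $g=(\Delta+C\zeta)/(1-\zeta)$. For the lower bounds, and for all claims of optimality, we assume $-1\le\underline\mu-C$ and $\underline\mu+g\le1$, so that the instances below have outcomes in range. The noise level is arbitrary.

In these instances, type 0 units have expected post-intervention outcome $0$ under both interventions. Type 1 units have $\underline\mu$ under control. Under treatment they have either the *low* value $\underline\mu-C$ or the *high* value $\underline\mu+g$.

Consider a type 1 unit that assigns probability $\zeta$ to its own value being low, independently of the pre-intervention data. Its prior gap is $(1-\zeta)g-\zeta C=\Delta$, so the belief is admissible. If it is recommended control with probabilities $q_{\rm low}$ and $q_{\rm high}$ in the two cases, BIC requires
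$$\zeta C\,q_{\rm low}\ \ge\ (\Delta+C\zeta)\,q_{\rm high},\qquad\text{and hence}\qquad q_{\rm high}\le 1/L_*. \tag{1}$$

Say that a population *has an intercept* if some linear function of $x_i$ equals $1$ on all type 1 units. This is the case when the model contains a common time effect and the pre-intervention factors have full rank.

**Theorem 3.1.** *For every population with an intercept, there are post-intervention factors under which every BIC policy satisfies*
$$\Pr[\mathcal O_n]\le\frac{n}{\kappa L_*}.$$
*This holds even if the principal knows the population and all beliefs come from one known prior.*

*Proof.* Since $V_0\cap V_1=\{0\}$, there is a linear function $w$ equal to $1$ on type 1 trajectories and to $0$ on $V_0$. Let the expected post-intervention outcomes be $\underline\mu\,w(x_i)$ under control and $H\,w(x_i)$ under treatment. Under the prior, units are i.i.d. from the population, and independently $H$ is low with probability $\zeta$ and high otherwise. Each unit conditions on its own type and trajectory. Let the true value of $H$ be high.

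By (1), a type 1 unit takes control with probability at most $1/L_*$ given its trajectory. Fix $W\subsetneq V_1$, and let $Z$ count the type 1 units outside $W$ that take control. Then $\mathbb EZ\le n\pi(W)/L_*$. Overlap requires $Z\ge r-\dim W$. Apply Markov's inequality and optimize over $W$. ∎

When beliefs are private, the coupon population gives a sharper bound.

**Theorem 3.2.** *For the coupon population with all treatment values high, every BIC policy satisfies $\Pr[\mathcal O_n]\le\Psi_n$ for every $n$.*

*Proof.* Condition on the sequence of trajectories. Take a unit $i$ with $x_i=b_j$, where $j\ge1$. Consider the belief that is certain of this sequence, is certain that all trajectories $b_k$ with $k\notin\{0,j\}$ have the high value, and gives $b_j$ the low value with probability $\zeta$. Both cases are linear models, because the $b_k$ are linearly independent.

The policy must be BIC for this belief, and the high case is the true instance. By (1), unit $i$ takes control with probability at most $1/L_*$. If $i$ is the first copy of $b_j$, then the principal's information has the same law in both cases. So $q_{\rm low}=q_{\rm high}$, and (1) forces $q_{\rm high}=0$.

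Hence some copy of $b_j$ takes control with probability at most $\min\{1,(N_j-1)_+/L_*\}$. Overlap requires this event for every $j$. Choose $j$ with $N_j=N_{\min}$ and average over the sequence. ∎

**The cost of sampling.** Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so
$$\Pr[N_{\min}\ge1]\le\prod_{j=1}^r\Pr[N_j\ge1]\le\exp\big(-r(1-1/\kappa)^n\big). \tag{2}$$
Let $\kappa\ge2$ and $\delta\le1/4$. If the left side is at least $1-\delta$, then $r(1-1/\kappa)^n\le2\delta$, and therefore
$$n\ge(\kappa-1)\log\frac r{2\delta}. \tag{3}$$
This bound applies even to a principal who can force compliance.

The batch algorithm pays it $L$ times. In the instance of Theorem 3.2, accurate advice never sends a type 1 unit to control. The only useful donors are then among the $B$ explore units, which form an i.i.d. sample. So $B$ itself must satisfy (3), and the algorithm uses at least $L(\kappa-1)\log(r/(2\delta))$ units.

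## 4 Optimal incentivized exploration for synthetic control

In this section $\sigma=0$, so the principal observes $x_i$. Our algorithm sorts the units into *levels*, placing each unit in the lowest level that does not already span it. Level 0 supplies the donors for treatment. A secret random set of higher levels supplies the donors for control. We choose that set by systematic sampling (Madow, 1949).

> **Algorithm 1: Exploration by levels**
>
> **Input:** $L_*$ and the threshold $\underline\mu-C$.
>
> Draw a secret $\rho$ uniformly from $(0,1]$. Mark the levels $\lceil L_*(\rho+k)\rceil$ for $k=0,1,2,\dots$. Set $W_\ell=\{0\}$ for all $\ell\ge0$. For each unit $i$:
>
> 1. Let $\ell_i$ be the least $\ell$ with $x_i\notin W_\ell$. Replace $W_{\ell_i}$ by its span with $x_i$.
> 2. If $\ell_i=0$, make no recommendation.
> 3. Otherwise, if $x_i$ is not spanned by the level 0 units that took the treatment, recommend control.
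> 4. Otherwise, write $x_i=\sum_j\omega_jx_j$ over those units and compute $m_i^{(1)}=\sum_j\omega_jm_j^{(1)}$. Recommend control if $\ell_i$ is marked or $m_i^{(1)}\le\underline\mu-C$. Recommend the treatment if neither holds.

The algorithm runs in polynomial time and does not need to know $n$, $\delta$, $r$ or the population.

**Theorem 4.1.** *Let $\sigma=0$. Algorithm 1 is BIC for units of both types. For every population of rank $r$ and rarity $\kappa$, all post-intervention factors, and every $n$, it satisfies $\Pr[\mathcal O_n]\ge\Psi_n$. Consequently,*
$$\max_{\text{BIC policies}}\ \ \min_{\text{instances with parameters }(r,\kappa)}\Pr[\mathcal O_n]\ =\ \mathbb E\min\Big\{1,\frac{(N_{\min}-1)_+}{L_*}\Big\}.$$
*Moreover, $\Psi_n\ge1-\delta$ whenever $n\ge\kappa\big(\sqrt{L_*+1}+\sqrt{2\log(r/\delta)}\big)^2$.*

The proof rests on the fact that no population fills levels more slowly than the coupon population. Two properties of the levels will be used.

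First, $W_0\supseteq W_1\supseteq\cdots$ at all times, since a vector added to $W_\ell$ already lies in all lower levels. Second, since $V_0\cap V_1=\{0\}$, the space $W_\ell\cap V_1$ is spanned by the type 1 units at level $\ell$.

**Lemma 4.2.** *Let $M$ be the number of levels with $W_\ell\supseteq V_1$ after $n$ units. Then $M$ stochastically dominates $N_{\min}$.*

*Proof.* Let $a_\ell=r-\dim(W_\ell\cap V_1)$ and $Y_\ell=a_0+\dots+a_\ell$. The next unit lowers $Y_\ell$ by one if it has type 1 and level at most $\ell$, and otherwise leaves $Y_\ell$ unchanged. By nesting, the first event is $\{\tau_i=1,\ x_i\notin W_\ell\}$. These events increase with $\ell$. Given the past, their probabilities are
$$p_\ell=\pi(W_\ell\cap V_1)\ge a_\ell/\kappa.$$

For the running counts of a coupon population, let $a'_\ell=|\{j:N_j\le\ell\}|$ and
$$Y'_\ell=a'_0+\dots+a'_\ell=\sum_{j=1}^r(\ell+1-N_j)_+.$$
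The next draw lowers $Y'_\ell$ by one if it is a copy of some $b_j$ with $N_j\le\ell$, and otherwise leaves it unchanged. These events also increase with $\ell$, and have probabilities $a'_\ell/\kappa$.

Both families of events are nested, so we can drive each step of both processes by one fresh uniform variable $U$. For all $\ell$ at once, $Y_\ell$ falls exactly when $U\le p_\ell$, and $Y'_\ell$ falls exactly when $U\le a'_\ell/\kappa$.

We claim that $Y_\ell\le Y'_\ell$ for all $\ell$ at all times. Initially both equal $(\ell+1)r$. Suppose the claim holds before a step. If $Y_\ell<Y'_\ell$, one step cannot reverse the order. If $Y_\ell=Y'_\ell$, then, with $Y_{-1}=Y'_{-1}=0$,
$$a_\ell=Y_\ell-Y_{\ell-1}\ \ge\ Y'_\ell-Y'_{\ell-1}=a'_\ell.$$
Thus $p_\ell\ge a'_\ell/\kappa$, and $Y_\ell$ falls whenever $Y'_\ell$ does. This proves the claim.

Finally, $N_{\min}\ge\ell+1$ implies $Y'_\ell=0$, hence $Y_\ell=0$, hence $M\ge\ell+1$. ∎

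*Proof of Theorem 4.1.* **Incentives.** Levels are functions of the pre-intervention data. By part 3 of Definition 2.5, a level 0 unit learns nothing about its utilities and takes $\tau_i$. It follows that a unit with $\ell_i\ge1$ reaches step 3 if it has type 0 and step 4 if it has type 1. The message sent to a type 0 unit is therefore a function of the pre-intervention data, and that unit still prefers control.

Now take a type 1 unit, and condition on pre-intervention data with $\ell_i\ge1$. The interval $(\ell_i-1,\ell_i]$ contains at most one of the points $L_*(\rho+k)$, and contains $1/L_*$ of them on average. So the unit's level is marked with probability $1/L_*$, independently of its utilities.

Let $\xi=\{m_i^{(1)}\le\underline\mu-C\}$. Admissibility gives
$$\mathbb E[(m_i^{(0)}-m_i^{(1)})\mathbf 1_\xi]=\mathbb E[(\mu_i^{(0)}-m_i^{(1)})\mathbf 1_\xi]\ge C\zeta.$$
Hence
$$\mathbb E\big[(m_i^{(0)}-m_i^{(1)})\mathbf 1\{\hat d_i=0\}\big]\ \ge\ \Big(1-\frac1{L_*}\Big)C\zeta-\frac{\Delta}{L_*}=0. \tag{4}$$
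The corresponding quantity for $\hat d_i=1$ equals the left side of (4) plus $\mu_i^{(1)}-\mu_i^{(0)}$, so it is also nonnegative. Averaging over the pre-intervention data proves BIC.

**Overlap.** Levels $0,\dots,M-1$ each span $V_1$. Type 1 units at level 0 take the treatment, and all units at level $\lceil L_*\rho\rceil$ take control. So $\mathcal O_n$ holds if $\lceil L_*\rho\rceil\le M-1$. Since $M$ is independent of $\rho$, Lemma 4.2 gives
$$\Pr[\mathcal O_n]\ge\mathbb E\min\{1,(M-1)_+/L_*\}\ge\Psi_n.$$
Theorem 3.2 gives the other half of the minimax identity.

**Number of units.** Put $\nu=n/\kappa$ and $\Lambda=\log(r/\delta)$. The hypothesis implies $\nu-\sqrt{2\nu\Lambda}\ge L_*+1$. Each $N_j$ is binomial with mean $\nu$, so the Chernoff bound gives $\Pr[N_j<L_*+1]\le e^{-\Lambda}$. Therefore $1-\Psi_n\le\Pr[N_{\min}<L_*+1]\le\delta$. ∎

Combining Theorem 4.1 with Theorem 3.1 and (3) yields the following.

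**Corollary 4.3.** *Let $\sigma=0$. For $\kappa\ge2$ and $\delta\le1/4$, the minimax number of units needed for overlap with probability $1-\delta$ is $\Theta(\kappa(L_*+\log(r/\delta)))$. If $\delta\to0$ and $\log(r/\delta)=o(L_*)$, then for every population with an intercept, the optimal number of units, in the worst case over post-intervention factors, is $(1+o(1))\,\kappa L_*$.*

The difference is large at a fixed budget. Give both algorithms $2\kappa L_*$ units on the instance of Theorem 3.2, with $\kappa\ge2$, and give the batch algorithm its first stage for free. By (2), the batch algorithm *succeeds* with probability at most $e^{-r/16}$. By the Chernoff bound, Algorithm 1 *fails* with probability at most $re^{-(L_*-1)^2/(4L_*)}$.

## 5 Extension to noisy outcomes

With noise, we keep the first stage and the estimator of Ngo et al., and change only the choice of explore units. In this section $n$ counts second-stage units. Overlap under treatment is provided by the first stage, as in their paper.

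### 5.1 Hidden selection rules

**Definition 5.1 (Hidden Selection Rule).** *A hidden selection rule of rate $1/L$ is a randomized online rule that reads only pre-intervention outcomes and, for every fixed sequence of them, selects each second-stage unit with probability exactly $1/L$.*

Such a rule defines a *two-stage policy*. The first $N_0$ units receive no recommendation. For each later unit, the principal computes an estimate $\hat m_i$ of $m_i^{(1)}$ from $y_i$ and the treated first-stage units, for instance by principal component regression. The principal recommends control if the unit is selected or if $\hat m_i\le\eta$, for a fixed threshold $\eta$. Otherwise it recommends the treatment. The batch algorithm is the two-stage policy that selects one uniform unit from each batch.

**Lemma 5.2.** *(a) Fix $N_0$, $L$, $\eta$ and the estimator. For any belief, admissible or not, whether the two-stage policy is BIC for a unit does not depend on the hidden selection rule.*

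*(b) Let $\eta=\underline\mu-C/2$. Suppose a second-stage type 1 unit has an admissible belief with $\mathcal P_i[|\hat m_i-m_i^{(1)}|>C/2]\le\beta<C\zeta/3$. Then the policy is BIC for that unit if $L\ge1+\Delta/(C\zeta-3\beta)$.*

*Proof.* (a) Fix all types, factors and noise terms. This determines $\hat m_i$. The unit is recommended control with probability $1$ if $\hat m_i\le\eta$, and with probability $1/L$ otherwise. So the joint law of its utilities and its recommendation is the same for every rule.

(b) When the estimate is within $C/2$, we have $(\mu_i^{(0)}-m_i^{(1)})\mathbf 1\{\hat m_i\le\eta\}\ge C\mathbf 1_\xi$. Otherwise the left side is at least $-2$. Its expectation is therefore at least $C(\zeta-\beta)-2\beta\ge C\zeta-3\beta$. By independence we may replace $\mu_i^{(0)}$ by $m_i^{(0)}$ in this expectation. Now argue as in (4). ∎

By part (a), the rules below inherit every incentive guarantee of the batch algorithm, with the same $N_0$ and $L$. By part (b), $L$ can be taken close to $L_*$ when the estimator is accurate. As in Ngo et al., only type 1 units need to comply.

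### 5.2 A non-asymptotic guarantee

Linear dependence cannot be tested exactly under noise. Instead we maintain a matrix that records how well each direction is covered, and favor units in poorly covered directions. Several independent runs are simulated so that the selection probability can be corrected to exactly $1/L$.

> **Algorithm 2: Hidden selection with noisy trajectories**
>
> **Input:** $L\ge1$, $\sigma$, $n$, $\delta$.
>
> Set $\gamma=1/(4L)$ and $R=(1+2\sigma)\sqrt{T_0}$. Start $\lceil6L\log(n/\delta)\rceil$ independent runs, each with its own matrix $A=I_{T_0}$. Choose a secret run $J$ uniformly. For each second-stage unit $i$:
>
> 1. Let $z_i=y_i/\max\{R,\|y_i\|\}$.
> 2. In each run, let $h=z_i^\top A^{-1}z_i$. Draw $s\in\{0,1\}$ with $\Pr[s=1]=\min\{1,\gamma(1+(1-\gamma)h)\}$. Update $A\leftarrow A+(s-\gamma)z_iz_i^\top$.
> 3. Let $f_i$ be the fraction of runs with $s=1$. If $f_i>1/L$, select the unit with probability $1/L$.
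> 4. If $f_i\le1/L$, select the unit if run $J$ has $s=1$. If it has $s=0$, select the unit with probability $(1/L-f_i)/(1-f_i)$.

Let $\mathcal U$ be the orthogonal complement of $V_0$ in $V_0+V_1$. It has dimension $r$. Define the signal strength of the type 1 units, and a spectral counterpart of rarity, by
$$\lambda=\min_{u\in\mathcal U,\ \|u\|=1}\mathbb E\langle u,x_i\rangle^2,\qquad K=\frac{(1+2\sigma)^2T_0}{\lambda}.$$
The algorithm does not need to know $\mathcal U$, $\lambda$ or $K$.

**Theorem 5.3.** *Algorithm 2 is a hidden selection rule of rate $1/L$. Let $c=5000$, and suppose that $\lambda\ge c\sigma^2$, $T_0\ge\log(1/\delta)$, and*
$$n\ge cK\big(L+\log(r/\delta)\big).$$
*Then with probability at least $1-3\delta$, every type 1 trajectory is a linear combination of the selected type 1 trajectories, with weights satisfying $\|\omega\|^2\le512KL/n$.*

*Proof sketch.* The full proof is in Appendix A.1. In each run $A$ stays positive definite, so the run captures a $\gamma$ fraction of the Gram matrix of all arrivals, up to an additive identity matrix. The inverse $A^{-1}$ is a supermartingale, so no unit is favored on average. A determinant bound shows that the law of a run is close enough to independent sampling that it cannot fill the Gram matrix with noise. ∎

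For the coupon population, $K=2(1+2\sigma)^2\kappa$. When $\sigma=O(1)$ and $L=O(L_*)$, the bound on $n$ therefore matches Theorem 3.1 and (3) up to a constant. For any well-conditioned population, meaning $\lambda=\Omega(T_0/r)$, the bound is $O(r(L+\log(r/\delta)))$ when $\sigma=O(1)$. The conclusion is also stronger than the rank condition of Ngo et al., because it bounds the weights applied to noisy donors.

The condition $\lambda\ge c\sigma^2$ is of the same kind as the signal-to-noise condition in their regression bound. It has a larger constant and is measured after projecting out $V_0$. If it fails, little is lost. A run takes each unit with conditional probability at least $\gamma$, so it contains an independent sample of rate $1/(4L)$. Hence $O(L(B+\log(1/\delta)))$ units still give overlap with probability $1-3\delta$, for any $B$ such that $B$ i.i.d. units span $V_1$ with probability $1-\delta$.

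### 5.3 An asymptotic guarantee

In long panels, the sharp constant of Theorem 4.1 survives noise for every population.

**Theorem 5.4.** *Fix $\sigma$, $L$, $N_0$, $n$, and the distribution of $(\tau_i,v_i)$. Let $T_0\to\infty$ with $\frac1{T_0}\sum_{t\le T_0}u^{(0)}_tu^{(0)\top}_t\to Q\succ0$. Let $\delta_0$ be the probability that the first-stage factors fail to span the latent space of the population. There is a hidden selection rule of rate $1/L$, using no knowledge of the population, for which*
$$\liminf_{T_0\to\infty}\ \Pr[\text{the selected type 1 units span }V_1]\ \ge\ \mathbb E\min\{1,N_{\min}/L\}-\delta_0.$$
*The right side is at least $1-\delta-\delta_0$ when $n\ge\kappa\big(\sqrt L+\sqrt{2\log(r/\delta)}\big)^2$.*

The rule assigns levels by a thresholded test of linear dependence. See Appendix A.2 for the proof.

## 6 Conclusion

Incentives limit how often each unit can be explored, but they do not limit how exploration is correlated across units. Using this freedom, we found the exact minimax probability of overlap in noiseless panels and replaced a product of two costs by their sum. The improvement carries over to noisy panels with no change in incentives.

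Several questions remain. At a fixed panel length and positive noise, our bound involves $K$, which can be much larger than $\kappa$ for ill-conditioned populations, and we have not optimized the first stage. When $L_*$ is small compared with $\log(r/\delta)$, our optimality is in the worst case over populations rather than for each one. Finally, we do not know the exact value for more than two interventions.

## References

- A. Abadie, A. Diamond, J. Hainmueller (2010). Synthetic control methods for comparative case studies. *JASA* 105.
- A. Agarwal, K. Harris, J. Whitehouse, Z. S. Wu (2023). Adaptive principal component regression with applications to panel data. *NeurIPS*.
- A. Agarwal, D. Shah, D. Shen (2020). Synthetic interventions. arXiv:2006.07691.
- Y. Azar, A. Broder, A. Karlin, E. Upfal (1999). Balanced allocations. *SIAM J. Comput.* 29.
- J. Batson, D. Spielman, N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
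- K. Chandrasekaran, C. Chekuri, W. Zhu (2025). Online disjoint spanning trees and polymatroid bases. arXiv:2503.19999.
- M. Cohen, C. Musco, J. Pachocki (2016). Online row sampling. arXiv:1604.05448.
- M. Dereziński, M. Warmuth (2018). Reverse iterative volume sampling for linear regression. *JMLR* 19.
- J. Edmonds (1965). Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards* 69B.
- K. Joag-Dev, F. Proschan (1983). Negative association of random variables with applications. *Ann. Statist.* 11.
- A. Kalvit, A. Slivkins, Y. Gur (2024). Incentivized exploration via filtered posterior sampling. arXiv:2402.13338.
- D. Karger (1998). Random sampling and greedy sparsification for matroid optimization problems. *Math. Programming* 82.
- I. Kremer, Y. Mansour, M. Perry (2014). Implementing the "wisdom of the crowd". *J. Political Economy* 122.
- Y. T. Lee, H. Sun (2015). Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*.
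- Y. Li, A. Slivkins (2022). Incentivizing participation in clinical trials. arXiv:2202.06191.
- W. Madow (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* 20.
- Y. Mansour, A. Slivkins, V. Syrgkanis (2020). Bayesian incentive-compatible bandit exploration. *Operations Research* 68.
- D. Newman, L. Shepp (1960). The double Dixie cup problem. *Amer. Math. Monthly* 67.
- D. Ngo, K. Harris, A. Agarwal, V. Syrgkanis, Z. S. Wu (2026). Incentive-aware synthetic control: Accurate counterfactual estimation via incentivized exploration. *TMLR*. arXiv:2312.16307.
- R. Ramalingam, O. Bastani, A. Roth (2026). Prior-agnostic incentive-compatible exploration. arXiv:2602.20465.
- B. Schiffer, M. Sellke (2025). Geometry meets incentives: Sample-efficient incentivized exploration with linear contexts. arXiv:2506.01685.
- M. Sellke (2023). Incentivizing exploration with linear contexts and combinatorial actions. arXiv:2306.01990.
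- M. Sellke, A. Slivkins (2023). The price of incentivizing exploration. *Operations Research* 71.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Appendix for Section 5: Extension to noisy outcomes

### A.1 Proof of Theorem 5.3

Index the second-stage units by $1,\dots,n$. We use two standard facts.

- **Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). If $X_i$ are independent $r\times r$ matrices with $0\preceq X_i\preceq I$ and $\sum_i\mathbb EX_i\succeq\nu I$, then $\sum_iX_i\succeq(\nu/2)I$ with probability at least $1-re^{-\nu/8}$.
- **Nets** (Vershynin, 2018, Sections 4.2 and 4.4). The unit sphere of $\mathbb R^r$ has a subset of at most $9^r$ points on which every positive semidefinite quadratic form attains at least half of its maximum over the sphere.

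**Lemma A.1.** *Fix any $z_1,\dots,z_n$ of norm at most $1$. Let $S$ be the set of units with $s=1$ in one run of step 2 of Algorithm 2. Then:*

1. *$\sum_{i\in S}z_iz_i^\top\succeq\gamma\sum_{i=1}^nz_iz_i^\top-I$ with probability one;*
2. *$\Pr[i\in S]\le2\gamma$ for each $i$;*
3. *$\Pr[S=F]\le(2\gamma)^{|F|}(1-\gamma)^{n-|F|}$ for each set $F$.*

*Proof.* Consider one step with $A\succ0$ and $A'=A+(s-\gamma)zz^\top$. We have the identity
$$1-\gamma\big(1+(1-\gamma)h\big)=(1-\gamma)(1-\gamma h).$$
So if $\gamma h<1$, the outcome $s$ has probability
$$\gamma^s(1-\gamma)^{1-s}\big(1+(s-\gamma)h\big). \tag{5}$$
If $\gamma h\ge1$, then $s=1$ surely, and (5) with $s=1$ is at least $1$.

*Part 1.* The outcome $s=0$ occurs only if $\gamma h<1$, and then $A-\gamma zz^\top\succ0$. So $A$ stays positive definite. Its final value is
$$A_n=I+\sum_{i\in S}z_iz_i^\top-\gamma\sum_{i=1}^nz_iz_i^\top,$$
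which gives the claim.

*Part 2.* By the Sherman–Morrison formula,
$$(A')^{-1}=A^{-1}-\frac{s-\gamma}{1+(s-\gamma)h}\,A^{-1}zz^\top A^{-1}.$$
If $\gamma h<1$, then by (5) the fraction has mean $\gamma(1-\gamma)-(1-\gamma)\gamma=0$. If $\gamma h\ge1$, it is positive. By induction, $\mathbb EA^{-1}\preceq I$ at every step. Therefore $\mathbb Eh\le1$, and $\Pr[i\in S]\le\gamma(1+\mathbb Eh)\le2\gamma$.

*Part 3.* We have $1+(s-\gamma)h=\det A'/\det A$. Multiplying (5) along a path of positive probability gives
$$\Pr[S=F]\le\gamma^{|F|}(1-\gamma)^{n-|F|}\det A_n.$$
Moreover $\det A_n\le\det(I+\sum_{i\in F}z_iz_i^\top)\le2^{|F|}$. The last inequality holds because adding $z_iz_i^\top$ to a matrix $\succeq I$ at most doubles its determinant. ∎

*Proof of Theorem 5.3.* Condition on the data and on all runs. Since $J$ is uniform, steps 3 and 4 select each unit with probability exactly $1/L$. So Algorithm 2 is a hidden selection rule.

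**Step 1: Reduction to one run.** Given the data, the runs are independent, and each takes unit $i$ with probability at most $1/(2L)$ by Lemma A.1(2). With $k$ runs, the Chernoff bound gives $\Pr[f_i>1/L]\le e^{-k/(6L)}\le\delta/n$. So with probability at least $1-\delta$, the selected set contains the set $S$ of run $J$. Given the data, $S$ has the law of a single run. It remains to analyze $S$.

**Step 2: The observed trajectories in $S$ cover every direction.** Fix a unit vector $u\in\mathcal U$. By Markov's inequality, the event
$$E=\{\|\varepsilon_i\|^2\le4\sigma^2T_0\ \text{ and }\ \langle u,\varepsilon_i\rangle^2\le4\sigma^2\}$$
has probability at least $1/2$. It is independent of $x_i$. On $E$ we have $z_i=y_i/R$ and $\langle u,y_i\rangle^2\ge\frac12\langle u,x_i\rangle^2-4\sigma^2$. Since $\lambda\ge16\sigma^2$ and $R^2=K\lambda$,
$$\mathbb E\langle u,z_i\rangle^2\ge\frac{\lambda/2-4\sigma^2}{2R^2}\ge\frac1{8K}.$$

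Let $P$ be the orthogonal projection onto $\mathcal U$, and apply the matrix Chernoff bound to $Pz_iz_i^\top P$ on $\mathcal U$. With probability at least $1-re^{-n/(64K)}\ge1-\delta$, every unit vector $u\in\mathcal U$ satisfies $\sum_{i=1}^n\langle u,z_i\rangle^2\ge n/(16K)$. Lemma A.1(1) and $n\ge128KL$ then give
$$\sum_{i\in S}\langle u,y_i\rangle^2\ \ge\ R^2\sum_{i\in S}\langle u,z_i\rangle^2\ \ge\ K\lambda\Big(\frac n{64KL}-1\Big)\ \ge\ \frac{\lambda n}{128L}. \tag{6}$$

**Step 3: The noise in $S$ is small.** This step is trivial if $\sigma=0$, so let $\sigma>0$. The set $S$ depends on the noise, and Lemma A.1(3) controls that dependence.

Fix a unit vector $u\in\mathcal U$ and let $X_i=\langle u,\varepsilon_i\rangle^2/(4\sigma^2)$. For an independent standard Gaussian $Z$, sub-Gaussianity gives
$$\mathbb Ee^{X_i}=\mathbb Ee^{Z\langle u,\varepsilon_i\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$
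Apply Lemma A.1(3) conditionally on all trajectories and noise terms, and sum over $F$:
$$\mathbb E\exp\Big(\sum_{i\in S}X_i\Big)\le\mathbb E\prod_{i=1}^n\big(1-\gamma+2\gamma e^{X_i}\big)\le\big(1+(2\sqrt2-1)\gamma\big)^n\le e^{n/(2L)}.$$
Now use Markov's inequality and a union bound over a net. With probability at least $1-\delta$, every unit vector $u\in\mathcal U$ satisfies
$$\sum_{i\in S}\langle u,\varepsilon_i\rangle^2\le8\sigma^2\Big(\frac n{2L}+r\log9+\log\frac1\delta\Big).$$

Since $r\lambda\le\mathbb E\|Px_i\|^2\le T_0$, we have $r\le K\le n/(cL)$. Together with $\sigma^2\le\lambda/c$, this shows that the first two terms contribute at most $5\lambda n/(cL)$. The third contributes at most $8\sigma^2T_0\le2K\lambda\le2\lambda n/(cL)$. As $7/c<1/512$,
$$\sum_{i\in S}\langle u,\varepsilon_i\rangle^2\le\frac{\lambda n}{512L}. \tag{7}$$

**Step 4: The weights.** With probability at least $1-3\delta$, the events of Steps 1–3 all hold. By (6), (7) and the triangle inequality in $\mathbb R^S$,
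$$\sum_{i\in S}\langle u,x_i\rangle^2\ge\frac{\lambda n}{512L}$$
for every unit vector $u\in\mathcal U$. Type 0 units contribute nothing to this sum. Let $S_1$ be the type 1 units in $S$, and let $G=\sum_{j\in S_1}Px_jx_j^\top P$. Then $G\succeq\frac{\lambda n}{512L}I$ on $\mathcal U$.

For a type 1 trajectory $x$, set $\omega_j=\langle Px_j,G^{-1}Px\rangle$. Then $P(\sum_j\omega_jx_j-x)=0$. The projection $P$ is injective on $V_1$ because $V_0\cap V_1=\{0\}$, so $x=\sum_j\omega_jx_j$. Finally,
$$\|\omega\|^2=\langle Px,G^{-1}Px\rangle\le\frac{512LT_0}{\lambda n}\le\frac{512KL}{n}.\qquad∎$$

### A.2 Proof of Theorem 5.4

**The rule.** For a second-stage unit $i$, let $\phi_i\in\mathbb R^{N_0}$ have coordinates $\langle y_j,y_i\rangle/T_0$, where $j$ ranges over the first stage. For a nonempty set $F$ of second-stage units, let
$$s(F)=\min_{\|a\|=1}\Big\|\sum_{i\in F}a_i\phi_i\Big\|.$$
Place unit $i$ in the lowest level $\ell\ge1$ whose current member set $F$ is empty or satisfies $s(F\cup\{i\})>T_0^{-1/4}$. Mark levels as in Algorithm 1, with $L$ in place of $L_*$, and select the units in marked levels. Levels do not depend on $\rho$, and each level is marked with probability $1/L$. So this is a hidden selection rule.

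**The levels are eventually correct.** Let $U$ be the matrix whose rows are the pre-intervention time factors, so that $x_i=Uv_i$. For large $T_0$ it is injective. The $x_i$ then have the same linear dependencies as the $v_i$, and $r$ and $\kappa$ do not depend on $T_0$.

Condition on all unit factors, and suppose that the first-stage factors span the latent space of the population. Write $\phi_i=\Gamma v_i+e_i$, where $\Gamma$ has rows $y_j^\top U/T_0$ and $e_i$ has coordinates $\langle y_j,\varepsilon_i\rangle/T_0$. By independence,
$$\mathbb E\|e_i\|^2\le\frac{N_0\sigma^2(1+\sigma^2)}{T_0},\qquad \mathbb E\Big\|\frac{U^\top\varepsilon_j}{T_0}\Big\|^2\le\frac{\sigma^2\operatorname{tr}(U^\top U)}{T_0^2}\to0.$$
So $\Gamma$ converges in probability to the matrix with rows $v_j^\top Q$. This limit is injective on the latent space. Indeed, if $v$ is spanned by the first-stage factors and $v_j^\top Qv=0$ for all of them, then $v^\top Qv=0$, so $v=0$.

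If $(v_i)_{i\in F}$ is linearly independent, it follows that $s(F)$ converges in probability to a positive number. If it is dependent, choose a unit vector $a$ with $\sum_{i\in F}a_iv_i=0$. Then $s(F)\le\|\sum_ia_ie_i\|$, which is of order $T_0^{-1/2}$ in probability. There are finitely many sets $F$, so with probability tending to one every threshold test is correct. The levels are then those of Algorithm 1 on the noiseless second-stage trajectories, renumbered from $1$.

**Overlap.** Let $M$ be as in Lemma 4.2 for those trajectories. When the levels are correct, the selected type 1 units span $V_1$ if $\lceil L\rho\rceil\le M$. Dominated convergence over the unit factors, together with Lemma 4.2, gives the stated limit. The bound on $n$ follows from the Chernoff calculation in the proof of Theorem 4.1, with $L$ in place of $L_*+1$. ∎
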